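\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newcommand\bE{\mathbb{E}}
\newcommand\bR{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\sect}[1]{\section*{\centering\normalfont\normalsize\scshape #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}

\title{A matrix discrepancy bound for products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a \textit{Kadison--Singer type theorem} for the products
\begin{equation}\label{eq:Z}
Z_{n,m}=(I_d-\alpha X_n)(I_d-\alpha X_{n-1})\cdots(I_d-\alpha X_{m+1}),
\end{equation}
where the $X_k$ are independent random positive semidefinite matrices of norm at most $r$ and rank at most $\rho$. If $0<\alpha r\le\frac12$, then some outcome of the sequence $\{X_k\}$ satisfies
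\begin{equation}\label{eq:main}
\|Z_{n,m}-\bE[Z_{n,m}]\|\le C\sqrt{\alpha r\log(2\rho)}\quad\text{for all }n>m\ge0,
\end{equation}
with a universal constant $C$. The dimension, the number of factors and the spectra of the means do not enter. For bounded rank the order $\sqrt{\alpha r}$ is optimal.
\end{abstract}

\sect{1. Motivation}

On a consistent least squares problem, the product $Z_n:=Z_{n,0}$ maps the initial error of stochastic gradient descent to its error after $n$ steps. If $\bE[X_k]=\Sigma$, then $\bE[Z_n]=(I-\alpha\Sigma)^n$ does the same for full gradient descent. Baghal \cite{Baghal} proved that $Z_n$ concentrates around this mean at the scale $\sqrt\alpha$, however large $n$ is. That paper singles out the case of low-rank $X_k$, in which each factor fixes almost all directions while the mean contracts them all.

The bound in \cite{Baghal} depends on $d$, as any high-probability bound must. Take $X_k=e_je_j^\top$ with $j$ uniform in $[d]$, and let $n=\lfloor\frac12d\log d\rfloor$. For fixed $\alpha$ and $d\to\infty$, some coordinate is missed with probability tending to one. Then $\|Z_n\|=1$, while $\|\bE[Z_n]\|\to0$.

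We therefore ask about the best outcome. Can low-rank factors always be chosen so that their product follows its mean for all time, with a step size that does not depend on the dimension or the condition number?

\sect{2. Contribution}

Theorem \ref{thm:main} answers this question with the bound \eqref{eq:main}. The $X_k$ need not have a common mean, so variable step sizes are included.

For a finite data set, Theorem \ref{thm:perm} gives the same bound for an order that uses every sample exactly once in each epoch. Since the bound is in operator norm, this order works for all initial points and all consistent labels at once. For example, let $X_i=a_ia_i^\top$ for unit vectors $a_i$ spanning $\bR^d$, and let $\alpha$ be a small universal constant. In this order, every $\lceil2/(\alpha\lambda_{\min}(\Sigma))\rceil$ consecutive steps of the relaxed Kaczmarz method halve the error. Up to a constant, this is the rate that random sampling achieves in mean square \cite{SV}.

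Section 6 shows that \eqref{eq:main} has the optimal order for bounded $\rho$, and also for $\rho\ge(\alpha r)^{-2}$ as long as the bound is nontrivial. We do not determine whether the logarithm is needed between these ranges. Section 6 also shows that one repeated permutation is not enough. Our results concern existence, and we claim no algorithm.

\sect{3. Related Work}

Concentration inequalities for products are proved in \cite{Baghal,HW,HNTW,KMS}, and a time-uniform version is proved in \cite{PR}. They describe typical outcomes, which by the example above can violate \eqref{eq:main}. We know of no earlier dimension-free bound of this kind for the best outcome.

For sums, the corresponding question is Weaver's form of the Kadison--Singer problem, solved by Marcus, Spielman and Srivastava \cite{MSS}. Song and Yue \cite{SY} and Kathuria \cite{Kat} extended it to higher rank: if $A_i\succeq0$, $\sum_iA_i=I$, $\|A_i\|\le\epsilon$ and $\operatorname{rank}A_i\le\rho$, then some signed sum has norm $O(\sqrt{\epsilon\log(2\rho)})$. See also \cite{Bansal}. These theorems do not see the order of the terms. Moreover, their error for $\sum_{k\le n}\alpha(X_k-\Sigma)$ grows like $\sqrt n$, whereas the product remains nontrivial until $n$ is of order $1/(\alpha\lambda_{\min}(\Sigma))$.

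The closest result on products is due to Oswald and Zhou \cite{OZ}. Following a suggestion of Kashin, they use paving to find an order in which the triangular part of a Gram matrix has norm at most a constant times that of the whole matrix. This gives a contraction rate for cyclic Kaczmarz sweeps, but no approximation of the mean. The discrepancy-based orders of \cite{GraB} are built from the observed gradients, so they depend on the labels and the initial point.

Our Lemma \ref{lem:sign} adapts the recent proofs for sums. Its potential is modelled on those of Ezeunala and Jiang \cite{EJ} and Jadbabaie, Saberi and Sra \cite{JSS}. The Schatten-norm cost is due to \cite{SY}; its curvature estimate and the eigenvalue count appear in \cite{Bansal}. We replace the endpoint moves of those proofs by a cap on the coefficients, which lets many families keep their own scales. The rounding in Lemma \ref{lem:round} is that of Lov\'asz, Spencer and Vesztergombi \cite{LSV}. The main new step is Lemma \ref{lem:half}, which passes from sums to products.

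\sect{4. Discrepancy bound}

The proof of \eqref{eq:main} treats a product as the solution of a linear differential equation. We balance the factors as quadratic forms on a space of paths, where the dissipation of the equation replaces the normalization $\sum_iA_i=I$.

All matrices are real, $\|\cdot\|_q$ is the Schatten norm, and $C,c$ denote positive universal constants unless defined otherwise. We assume that the $X_k$ are independent and that, for some $r>0$ and $\rho\ge1$,
\begin{equation}\label{eq:hyp}
0\preceq X_k\preceq rI\quad\text{and}\quad\tr X_k\le\rho r\quad\text{almost surely.}
\end{equation}
The trace condition is weaker than $\operatorname{rank}X_k\le\rho$. An \emph{outcome} is a choice of one matrix from the support of each $X_k$.

\begin{theorem}\label{thm:main}
If $0<\alpha r\le\frac12$, then there is an outcome for which
\[
\sup_{n>m\ge0}\|Z_{n,m}-\bE[Z_{n,m}]\|\le C\sqrt{\alpha r\log(2\rho)}.
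\]
\end{theorem}

We need four lemmas. The first signs several families at once.

\begin{lemma}\label{lem:sign}
Let $q\ge1$ be an integer, let $i$ and $b$ range over finite sets, and let $\pi_b>0$ satisfy $\sum_b\pi_b\le1$. Let $A_{ib}\succeq0$ be matrices whose size depends only on $b$, and put $\sigma_b^2=\|\sum_i\|A_{ib}\|_qA_{ib}\|$. Then there are signs $\xi_i$ such that
\[
\Big\|\sum_i\xi_iA_{ib}\Big\|\le100\,\sigma_b\sqrt{q/\pi_b}\quad\text{for all }b.
\]
\end{lemma}

\begin{proof}
Discard the families with $\sigma_b=0$. Replace each remaining family by two copies of half the weight, with orientations $\theta_b=1$ and $\theta_b=-1$. For the new weights, put $c_b=17^2q/\pi_b$ and rescale each family so that $c_b\sigma_b^2=1$. Since $68\sqrt2<100$, it suffices to find signs with $\theta_b\sum_i\xi_iA_{ib}\preceq4I$ for all $b$.

\emph{Step 1: a minimization problem.} Define $\psi_b(x)=c_b(2-x^2)$, $p_{ib}(Y)=\|A_{ib}^{1/2}YA_{ib}^{1/2}\|_q$, and
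\[
\phi_b(x,p)=\begin{cases}\min\{1,\ \theta_bx+\psi_b(x)p\},&|x|<1,\\ \theta_bx,&|x|=1.\end{cases}
\]
The function $\phi_b$ is lower semicontinuous on $[-1,1]\times[0,\infty)$. Over $x_i\in[-1,1]$, $t\in\bR$ and $Y_b\succ0$, minimize
\[
\Phi=t+\mu\sum_b\tr Y_b+\mu\sum_i(1-x_i^2)
\]
subject to
\begin{equation}\label{eq:feas}
Y_b^{-1}+\sum_i\phi_b\big(x_i,p_{ib}(Y_b)\big)A_{ib}\preceq tI\quad\text{for all }b.
\end{equation}
The point $x=0$, $t=3$, $Y_b=I$ is feasible. Choose $\mu>0$ so that $\Phi\le4$ there. By \eqref{eq:feas}, $0\prec Y_b^{-1}\preceq tI+\sum_iA_{ib}$. Hence $t$, $Y_b$ and $Y_b^{-1}$ are bounded on the feasible part of $\{\Phi\le4\}$, and this set is closed by lower semicontinuity. So a minimizer exists, and it has $t\le4$. It remains to show that $F=\{i:|x_i|<1\}$ is empty at a minimizer. Suppose it is not.

\emph{Step 2: feasible curves.} Fix $b$ and drop it from the notation. Write $p_i,\psi_i,\psi_i'$ for the values at the minimizer, and let
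\[
J=\{i\in F:\ A_i\ne0,\ \theta x_i+\psi_ip_i<1\}.
\]
For $i\in J$ we have
\begin{equation}\label{eq:light}
\psi_i\ge c,\qquad|\psi_i'|\le2c,\qquad\psi_ip_i<2.
\end{equation}
In \eqref{eq:feas}, use the coefficient $\theta x_i+\psi(x_i)p_i(Y)$ for $i\in J$, and freeze the other coefficients at their present values. The new constraint holds at the minimizer, and it implies \eqref{eq:feas} as long as the coordinates outside $F$ stay fixed.

For $i\in J$, the function $p_i$ is smooth and convex on positive definite matrices. Its gradient is
\[
K_i=p_i^{1-q}Y^{-1/2}M_i^qY^{-1/2}\succeq0,\qquad M_i=Y^{1/2}A_iY^{1/2}.
\]
With $x$ fixed, the new constraints define a convex program, and increasing $t$ makes them strict. So there is a Lagrange multiplier $U\succeq0$ with
\begin{equation}\label{eq:kkt}
Y^{-1}UY^{-1}=\mu I+\sum_{i\in J}\psi_iu_iK_i,\qquad u_i:=\tr(UA_i).
\end{equation}
In particular $U\succ0$ and $u_i>0$.

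The derivative in $Y$ of the left side of the new constraint is $-\mathcal L$, where $\mathcal LV=Y^{-1}VY^{-1}-\sum_J\psi_i\tr(K_iV)A_i$. Its adjoint is
\[
\mathcal L^*V=Y^{-1}(V-\mathcal TV)Y^{-1},\qquad\mathcal TV=\sum_{i\in J}\psi_i\tr(A_iV)\,YK_iY.
\]
The map $\mathcal T$ preserves the semidefinite order, and $\mathcal TU=U-\mu Y^2\preceq\lambda U$ for some $\lambda\in(0,1)$. Thus $\mathcal T^n\to0$, and $\mathcal L$ is invertible on symmetric matrices.

By the implicit function theorem, each $h\in\bR^F$ gives a smooth curve $Y(s)$ with $Y(0)=Y$ along which
\begin{equation}\label{eq:curve}
Y(s)^{-1}+\sum_{i\in J}a_i(s)A_i\quad\text{is constant},
\end{equation}
where $a_i(s)=\theta(x_i+sh_i)+\psi(x_i+sh_i)p_i(Y(s))$. Doing this for every $b$ gives feasible points $(x+sh,t,(Y_b(s))_b)$ for small $|s|$.

\emph{Step 3: curvature.} Dots denote derivatives at $s=0$. Put
\[
D=\sum_J\dot a_iA_i,\qquad E=\tr(UDYD)^{1/2},\qquad G=\Big(\sum_Ju_ip_ih_i^2\Big)^{1/2}.
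\]
By \eqref{eq:curve}, $\dot Y=YDY$. With $\Delta=Y^{1/2}DY^{1/2}$, we have $\dot p_i=p_i^{1-q}\tr(M_i^q\Delta)$. Let $w_i=p_i^{1-q}\tr(M_i^q\Delta^2)=\tr(K_iYDYDY)$. Then
\begin{equation}\label{eq:three}
\sum_J\psi_iu_iw_i\le E^2,\qquad\dot p_i^2\le p_iw_i,\qquad\nabla^2p_i[\dot Y,\dot Y]\le(q-1)w_i.
\end{equation}
The first inequality follows from \eqref{eq:kkt}, and the second is Cauchy--Schwarz. For the third, differentiate $p_i(Y+s\dot Y)^q=\tr\big[(M_i(I+s\Delta))^q\big]$ twice to get
\[
qp_i^{q-1}\nabla^2p_i[\dot Y,\dot Y]\le q\sum_{k=1}^{q-1}\tr(M_i^k\Delta M_i^{q-k}\Delta)\le q(q-1)\tr(M_i^q\Delta^2).
\]
The last step uses $y^kz^{q-k}+y^{q-k}z^k\le y^q+z^q$ for eigenvalues $y,z$ of $M_i$.

Differentiate \eqref{eq:curve} twice and take the inner product with $U$. Since $\mathcal L^*U=\mu I$, the estimates \eqref{eq:light} and \eqref{eq:three} give
\begin{equation}\label{eq:second}
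\begin{aligned}
\mu\tr\ddot Y&=2E^2-2cG^2+\sum_Ju_i\big(2\psi_i'h_i\dot p_i+\psi_i\nabla^2p_i[\dot Y,\dot Y]\big)\\
&\le(q+1)E^2+4\sqrt c\,GE-2cG^2.
\end{aligned}
\end{equation}

\emph{Step 4: a common direction.} The quantity $E^2$ is a positive semidefinite quadratic form in the variables $\sqrt{u_ip_i}\,\dot a_i$. Its diagonal entries are at most $1$, because $\tr(UA_iYA_i)\le u_ip_i$. So it has fewer than $\pi|F|$ eigenvalues above $1/\pi$. As $\dot a$ is linear in $h$, there is a subspace of $\bR^F$ of codimension less than $\pi|F|$ on which $\pi E^2\le\sum_Ju_ip_i\dot a_i^2$.

Now $\dot a_i=(\theta+\psi_i'p_i)h_i+\psi_i\dot p_i$. By \eqref{eq:light}, $|\theta+\psi_i'p_i|\le5$ and $\psi_ip_i^2\le4/c$. On this subspace, \eqref{eq:three} therefore gives
\[
\sqrt\pi\,E\le5G+2E/\sqrt c,\qquad\text{so}\qquad E\le\frac{5\sqrt c\,G}{17\sqrt q-2}\le\frac{\sqrt c\,G}{3\sqrt q}.
\]
Then \eqref{eq:second} is at most $(\frac29+\frac43-2)cG^2\le0$.

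The codimensions for the different $b$ sum to less than $|F|$, so some $h\ne0$ lies in all these subspaces. Along its feasible curve, $\ddot\Phi\le-2\mu\|h\|^2<0$. This contradicts minimality.
\end{proof}

A \emph{generator} is a step function $S$ on $[0,T]$ with positive semidefinite $d\times d$ values. Its propagator is defined for $s\le t$ by $\partial_tW_S(t,s)=-S(t)W_S(t,s)$ and $W_S(s,s)=I$. It is a contraction. Put
\[
\dist(S,S')=\sup_{0\le s\le t\le T}\|W_S(t,s)-W_{S'}(t,s)\|.
\]
This satisfies the triangle inequality, and $\dist(S,S')\le\int_0^T\|S-S'\|$ by Duhamel's formula. The next lemma puts no restriction on $\int_0^TS$.

\begin{lemma}\label{lem:half}
Let $S$ be a generator with positive definite values, and let $q\ge1$ be an integer. Let $P_i,Q_i$ be finitely many generators with
\[
\sum_i(P_i+Q_i)\preceq S,\qquad\int_0^T\|P_i\|_q\le\epsilon,\qquad\int_0^T\|Q_i\|_q\le\epsilon.
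\]
Then there are signs $\xi_i$ such that $H=\sum_i\xi_i(P_i-Q_i)$ satisfies $\dist(S,S+H)\le C\sqrt{q\epsilon}$.
\end{lemma}

\begin{proof}
For any signs we have $-S\preceq H\preceq S$. For $R\ge1$, define an inner-product norm on Lipschitz functions $f:[0,T]\to\bR^d$ by
\[
|f|_R^2=\|f(0)\|^2+\int_0^T\big(R\,f^\top Sf+R^{-1}\dot f^\top S^{-1}\dot f\big).
\]
The integrand is at least $2f^\top\dot f$, so
\begin{equation}\label{eq:sob}
\|f(t)\|\le|f|_R\quad\text{for all }t.
\end{equation}

\emph{Step 1: balancing at every scale.} For $j\ge0$, put
\[
\pi_j=\frac1{2(j+1)(j+2)},\qquad\beta_j=200\sqrt{\frac{q\epsilon}{2^j\pi_j}},\qquad\beta=\sum_{j\ge0}\beta_j\le C\sqrt{q\epsilon}.
\]
We claim that one choice of signs gives
\begin{equation}\label{eq:scales}
\Big|\int_0^Tg^\top Hf\Big|\le\beta_j|f|_{2^j}|g|_{2^j}\quad\text{for all }j,f,g.
\end{equation}
By symmetry of $H$ and polarization, it suffices to treat $g=f$. Suppose every sign vector fails for some pair $(j,f)$. Choose one such pair for each sign vector, and let $V$ be the span of these finitely many functions.

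For each of the chosen $j$, give $V$ the norm $|\cdot|_{2^j}$. By \eqref{eq:sob}, the evaluation map $\mathrm{ev}_t:V\to\bR^d$ is a contraction. The form $\int f^\top P_if$ is represented by
\[
\widehat P_{ij}=\int_0^T\mathrm{ev}_t^*P_i(t)\,\mathrm{ev}_t\,dt\succeq0,
\]
and we have $\|\widehat P_{ij}\|_q\le\epsilon$ and $\sum_i\widehat P_{ij}\preceq2^{-j}I$. So this family has $\sigma^2\le2^{-j}\epsilon$. The same holds for the $Q_i$. Apply Lemma \ref{lem:sign}, giving weight $\pi_j$ to both families at scale $j$. The resulting signs satisfy all the chosen inequalities, a contradiction. From now on, fix signs satisfying \eqref{eq:scales}.

\emph{Step 2: restriction to a window.} Fix $t\in[0,T]$ and $v\in\bR^d$. Let $\zeta_R$ satisfy $\zeta_R(t)=v$, with $\dot\zeta_R=RS\zeta_R$ on $[0,t]$ and $\dot\zeta_R=-RS\zeta_R$ on $[t,T]$. Differentiating $\|\zeta_R\|^2$ gives
\begin{equation}\label{eq:cusp}
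\|\zeta_R(0)\|^2+2R\int_0^t\zeta_R^\top S\zeta_R=\|v\|^2,\qquad2R\int_t^T\zeta_R^\top S\zeta_R\le\|v\|^2.
\end{equation}
Count the term at $0$ as part of the left side of $t$. Then each side contributes at most $\|v\|^2$ to $|\zeta_R|_R^2$, and at most $\frac54\|v\|^2$ to $|\zeta_{2R}|_R^2$.

Let $\Omega$ be either $[0,t]$ or $[t,T]$, and put $\tau_R=\int_\Omega\zeta_R^\top H\zeta_R$. The function $g=(\zeta_R-\zeta_{2R})\mathbf 1_\Omega$ is Lipschitz, because it vanishes at $t$. For $R=2^j$, \eqref{eq:scales} gives
\[
|\tau_R-\tau_{2R}|=\Big|\int_0^Tg^\top H(\zeta_R+\zeta_{2R})\Big|\le\sqrt2\Big(1+\frac{\sqrt5}2\Big)^2\beta_j\|v\|^2\le7\beta_j\|v\|^2.
\]
By \eqref{eq:cusp}, $|\tau_R|\le\|v\|^2/(2R)\to0$. Summing over $j$ yields $|\tau_1|\le7\beta\|v\|^2$.

Now let $f$ be Lipschitz on a window $[s,t]$, and put
\[
\mathcal E(f)=\|f(s)\|^2+\|f(t)\|^2+\int_s^t\big(f^\top Sf+\dot f^\top S^{-1}\dot f\big).
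\]
Extend $f$ continuously by $\dot f=Sf$ on $[0,s]$ and $\dot f=-Sf$ on $[t,T]$. By \eqref{eq:cusp}, the extension has $|f|_1^2\le\mathcal E(f)$. Apply \eqref{eq:scales} with $j=0$ and subtract the two outer integrals, which have the form $\tau_1$. This gives $|\int_s^tf^\top Hf|\le\gamma\,\mathcal E(f)$ with $\gamma=8\beta$. By polarization,
\begin{equation}\label{eq:window}
\Big|\int_s^tg^\top Hf\Big|\le\gamma\sqrt{\mathcal E(f)\mathcal E(g)}.
\end{equation}

\emph{Step 3: the propagators.} We show that $\dist(S,S')\le4\gamma$ for $S'=S+H$. Since $\dist\le2$, we may assume $\gamma\le\frac12$. Fix $s\le t$ and unit vectors $v,w$. For $u\in[s,t]$, let $f(u)=W_{S'}(u,s)v$ and $g(u)=W_S(t,u)^\top w$. Then $\dot f=-S'f$ and $\dot g=Sg$. Differentiating $g^\top f$ gives
\[
w^\top\big(W_{S'}(t,s)-W_S(t,s)\big)v=-\int_s^tg^\top Hf.
\]
Since $2\int_s^tg^\top Sg=1-\|g(s)\|^2$, we have $\mathcal E(g)=2$.

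For $f$, put $\varphi=\int_s^tf^\top S'f=\frac12(1-\|f(t)\|^2)$. From $0\preceq S'\preceq2S$ we get $S'S^{-1}S'\preceq2S'$, so $\int_s^t\dot f^\top S^{-1}\dot f\le2\varphi$. By \eqref{eq:window}, $\int_s^tf^\top Sf\le\varphi+\gamma\mathcal E(f)$. Hence
\[
\mathcal E(f)\le1+\|f(t)\|^2+3\varphi+\gamma\mathcal E(f)\le\tfrac52+\tfrac12\mathcal E(f),
\]
and $\mathcal E(f)\le5$. Now \eqref{eq:window} gives $\dist(S,S')\le\sqrt{10}\,\gamma$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $q\ge1$ be an integer. Let $S_1,\dots,S_n$ be random generators, each taking finitely many values, with $\int_0^T\|S_k\|_q\le\epsilon$. Then one can choose a value $s_k$ of each $S_k$ so that $\dist(\sum_ks_k,\sum_k\bE S_k)\le C\sqrt{q\epsilon}$.
\end{lemma}

\begin{proof}
There are finitely many choices, and $\dist$ is continuous. So we may assume that all probabilities are multiples of $2^{-L}$ for some $L$, and it suffices to prove the bound with $\delta I$ added to both sums, for each $\delta>0$.

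We round the probabilities in stages $\ell=L,\dots,1$. At stage $\ell$ they are multiples of $2^{-\ell}$. Let $S$ be $\delta I$ plus the current sum of expectations. For each $k$, an even number of values have probability equal to an odd multiple of $2^{-\ell}$. Split these values into pairs. For the $i$th pair $(a,a')$, put $P_i=2^{-\ell}a$ and $Q_i=2^{-\ell}a'$. Then $\sum_i(P_i+Q_i)\preceq S$.

Take the signs from Lemma \ref{lem:half}. Add $\xi_i2^{-\ell}$ to the probability of $a$, and subtract it from that of $a'$. The new probabilities are nonnegative multiples of $2^{1-\ell}$, and $S$ has moved by at most $C\sqrt{q\epsilon2^{-\ell}}$ in $\dist$. These errors form a geometric series. After the last stage, every probability is $0$ or $1$.
\end{proof}

\begin{lemma}\label{lem:exp}
If $0\preceq B_k\preceq\eta I$ with $\eta\le\frac12$, then
\[
\|e^{-B_n}\cdots e^{-B_1}-(I-B_n)\cdots(I-B_1)\|\le\eta/2.
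\]
\end{lemma}

\begin{proof}
For unit vectors $v,w$, let $f_k=(I-B_{k-1})\cdots(I-B_1)v$ and $g_k=e^{-B_{k+1}}\cdots e^{-B_n}w$. The difference of the products, tested on $w$ and $v$, equals $\sum_kg_k^\top(e^{-B_k}-I+B_k)f_k$. Here $0\preceq e^{-B_k}-I+B_k\preceq\frac\eta2B_k$. Also
\[
f_k^\top B_kf_k\le\|f_k\|^2-\|f_{k+1}\|^2,\qquad g_k^\top B_kg_k\le\|g_k\|^2-\|g_{k-1}\|^2.
\]
Both right sides sum to at most $1$, and Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The support of $X_k$ is compact, so $\bE X_k$ is a convex combination of finitely many of its points. By independence, $\bE[Z_{n,m}]$ depends only on the means. We may therefore assume that each $X_k$ takes finitely many values.

Let $q=\lceil\log(2\rho)\rceil$. By \eqref{eq:hyp}, $\|X_k\|_q\le r\rho^{1/q}\le er$. For an integer $T$, apply Lemma \ref{lem:round} to $S_k=\alpha X_k\mathbf 1_{(k-1,k]}$, $k\le T$. It gives an outcome with
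\[
\big\|e^{-\alpha X_n}\cdots e^{-\alpha X_{m+1}}-e^{-\alpha\bE X_n}\cdots e^{-\alpha\bE X_{m+1}}\big\|\le C\sqrt{q\alpha r}
\]
for all $m<n\le T$. By Lemma \ref{lem:exp}, replacing the exponentials by linear factors costs at most $\alpha r$. This proves the bound up to time $T$. Each $X_k$ has finitely many values, so a diagonal argument gives one outcome that works for all $T$.
\end{proof}

\sect{5. Sampling without replacement}

Lemma \ref{lem:round} can also choose the time at which a factor acts. This lets us prescribe how often each matrix is used.

\begin{theorem}\label{thm:perm}
Let $X_1,\dots,X_N$ be fixed matrices satisfying \eqref{eq:hyp}, with average $\Sigma$, and let $0<\alpha r\le\frac12$. There is a sequence $i_1,i_2,\dots$, formed by concatenating permutations of $[N]$, such that for all $n>m\ge0$,
\[
\big\|(I-\alpha X_{i_n})\cdots(I-\alpha X_{i_{m+1}})-(I-\alpha\Sigma)^{n-m}\big\|\le C\sqrt{\alpha r\log(2\rho)}.
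\]
\end{theorem}

\begin{proof}
By a diagonal argument, it suffices to treat $K<\infty$ epochs. Put $\eta=\alpha r$. We add a coordinate that counts steps, setting $\widetilde X_i=X_i\oplus r$ and $\widetilde\Sigma=\Sigma\oplus r$. For $q=\lceil\log(2\rho)\rceil$ we still have $\|\widetilde X_i\|_q\le er$.

Divide $[0,KN]$ into $K$ epochs of length $N$. Divide each epoch into slots of length $1/M$, assigned cyclically to $1,\dots,N$. For each epoch and each $i$, take the random generator that equals $M\alpha\widetilde X_i$ on one uniformly chosen slot of $i$ in that epoch, and vanishes elsewhere. By the Lie product formula, the sum of the expectations tends in $\dist$ to the constant generator $\alpha\widetilde\Sigma$ as $M\to\infty$.

Fix a large $M$ and apply Lemma \ref{lem:round}. Let $i_k$ be the owner of the $k$th chosen slot, let $t_k$ be its right endpoint, and put $t_0=0$. Each epoch gives a permutation, and
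\begin{equation}\label{eq:clock}
\big\|e^{-\alpha\widetilde X_{i_n}}\cdots e^{-\alpha\widetilde X_{i_{m+1}}}-e^{-(t_n-t_m)\alpha\widetilde\Sigma}\big\|\le\delta:=C\sqrt{q\eta}.
\end{equation}
We may assume $\delta\le\frac1{100}$, since otherwise the theorem is trivial.

The last coordinate of \eqref{eq:clock} reads $|e^{-\eta(n-m)}-e^{-\eta(t_n-t_m)}|\le\delta$. If $\eta(n-m)\le1$, both exponentials exceed $\frac13$, so $\eta|(t_n-t_m)-(n-m)|\le3\delta$. A general window splits into at most $1+2\eta(n-m)$ such windows.

Let $\lambda\in[0,\eta]$ be an eigenvalue of $\alpha\Sigma$, and put $x=\lambda(n-m)$ and $y=\lambda(t_n-t_m)$. It follows that $|x-y|\le3\delta(1+2x)$, and so
\[
|e^{-x}-e^{-y}|\le3\delta(1+2x)e^{-x+3\delta(1+2x)}\le C\delta.
\]
We may therefore replace $t_n-t_m$ by $n-m$ in \eqref{eq:clock} at a cost of $C\delta$. Two applications of Lemma \ref{lem:exp} complete the proof.
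\end{proof}

\sect{6. Lower bounds}

In this section $r=1$ and $0<\alpha\le\frac12$.

\begin{proposition}
\leavevmode
\begin{enumerate}
\item[(a)] There are i.i.d.\ rank-one $X_k$ and an $n$ such that every outcome has $\|Z_n-\bE[Z_n]\|\ge\sqrt\alpha/10$.
\item[(b)] For every integer $\rho\ge\alpha^{-2}$, there are i.i.d.\ $X_k$ of rank at most $\rho$ and an $n$ such that every outcome has $\|Z_n-\bE[Z_n]\|\ge c\min\{1,\sqrt{\alpha\log\rho}\}$.
\item[(c)] For even $N$, there are $N$ rank-one matrices with average $\Sigma$ such that repeating any one permutation gives $\sup_n\|Z_n-(I-\alpha\Sigma)^n\|\ge1-o(1)$, as $N\to\infty$ with $\alpha$ fixed.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a) and (c), use the matrices $\frac12(e_0+e_i)(e_0+e_i)^\top$, $i\in[N]$, on $\bR^{N+1}$, and let $\Sigma$ be their average. Equicorrelated systems of this kind were used by Sun and Ye \cite{SunYe} to show that cyclic methods can be slow.

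(a) Take $n=\lceil1/\alpha\rceil$ and $N=2n$, and sample uniformly. For $f=e_0+\frac1N\sum_{i\ge1}e_i$ and $\lambda=\frac{N+1}{2N}$, we have $\Sigma e_0=f/2$ and $\Sigma f=\lambda f$. Hence
\[
\bE[Z_n]e_0=e_0-\kappa f,\qquad\kappa=\frac{1-(1-\alpha\lambda)^n}{2\lambda}\ge\tfrac45(1-e^{-1/2})>0.3.
\]
Let $J$ be the set of indices used in the first $n$ steps, and put $w=e_0-\sum_{i\in J}e_i$. Every factor of $Z_n$ fixes $w$. Therefore
\[
w^\top(Z_n-\bE[Z_n])e_0=\kappa(1-|J|/N)\ge0.15.
\]
Since $\|w\|^2\le n+1\le2/\alpha$, the claim follows.

(b) By (a), we may assume that $\alpha$ is smaller than a universal constant. Put $n=\lfloor1/\alpha\rfloor$ and $d=\rho$. Choose independent uniform signs $\varepsilon_{ij}$ for $i\in[2n]$ and $j\in[d]$. Once they are fixed, sample uniformly from the $2n$ diagonal matrices with entries $(1+\varepsilon_{ij})/2$. The product $Z_n$ depends only on the numbers $\nu_i$ of uses of each matrix, and there are at most $8^n$ such vectors $\nu$.

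Fix $\nu$, and put $V_j=\sum_i(2\nu_i-1)\varepsilon_{ij}$. All coefficients have absolute value at least $1$. By Erd\H{o}s's form of the Littlewood--Offord lemma \cite{Erdos}, the probability that $|V_j|<k$ is at most $2^{-2n}$ times the sum of the $k$ largest coefficients $\binom{2n}{l}$. The standard lower bound for binomial tails then gives
\[
\mathbb P(|V_j|\ge k)\ge ce^{-Ck^2/n}\quad\text{for integers }1\le k\le n/4.
\]
Take $k=\lceil c_0\sqrt{n\min\{n,\log d\}}\,\rceil$ with a small constant $c_0$, so that this probability is at least $d^{-1/4}$. As $d\ge n^2$, we have $8^n\exp(-d^{3/4})<1$. So we can fix the signs in such a way that every $\nu$ has some $j$ with $|V_j|\ge k$.

The $j$th diagonal entries of $Z_n$ and $\bE[Z_n]$ are $(1-\alpha)^a$ and $(1-\alpha b/n)^n$, where $a,b\in[0,n]$ and $a-b=V_j/4$. By Lemma \ref{lem:exp}, they differ by at least $|e^{-\alpha a}-e^{-\alpha b}|-\alpha\ge\alpha k/(4e)-\alpha$. This proves (b).

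(c) By symmetry, we may take the order $1,\dots,N$. Let $z_0=0$, let $z_i=1$ for $1\le i\le N/2$, and let $z_i=-1$ for $i>N/2$. Then $\|z\|=\sqrt N$ and $\Sigma z=z/(2N)$. Starting from $z$, step $k$ of the first epoch subtracts $\frac\alpha2y_k(e_0+e_k)$, where
\[
y_1=1,\qquad y_{k+1}=(1-\alpha/2)y_k+z_{k+1}-z_k.
\]
Thus $\sum_k|y_k|\le6/\alpha$ and $\|Z_Nz-z\|\le3\sqrt2$. Since $Z_N$ is a contraction, $\|Z_N^Kz-z\|\le3\sqrt2K$. Consequently
\[
\|Z_N^K-(I-\alpha\Sigma)^{NK}\|\ge1-e^{-\alpha K/2}-3\sqrt2K/\sqrt N.
\]
Take $K=\lceil N^{1/4}\rceil$.
\end{proof}

\end{document}
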